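# Escaping the Invariant Manifold of Inductive Reasoning: A Lower Bound at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Musat, Pimentel, Zucchet and Hofmann showed that attention-only transformers trained on block-list tasks have a low-dimensional invariant manifold, the IMIR. They left open whether it attracts training. We prove that it need not, at any depth and with any number of heads. The reason is that a model on the IMIR cannot tell an isolated common token from a rare one. We construct a block-list task on which no IMIR model has lower loss than uniform guessing, while a two-layer, single-head model with one extra direction has loss $o(1)$. For every architecture, gradient flow from almost every small initialization eventually beats the whole manifold on this task. With enough heads and a randomly initialized first layer, it reaches loss $o(1)$. We also find the exact number of dimensions needed to repair the manifold, and a sharp vocabulary size beyond which it cannot choose between in-context and in-weights learning by familiarity.

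## 1 Introduction

Symmetry can reduce the training of a transformer to the evolution of a few numbers. Invariant subspaces of this kind are known for induction heads [2, 3]. Musat et al. [1] construct one, the **Invariant Manifold of Inductive Reasoning (IMIR)**, for every depth and for a broad class of block-list tasks. Its dimension does not depend on the vocabulary. They propose to train inside it and to find circuits by projecting onto it.

These uses require more than invariance, and three questions remain. ① **Expressivity.** Does the IMIR contain a good solution once the model is large enough? ② **Attraction.** Does training approach it? A footnote in [1, §3] notes that attraction is only observed experimentally, and Gu and Fu [4] state a positive result for a related graph-reasoning model. ③ **Repair.** If the IMIR misses something, do a few more coordinates suffice?

Work on equivariant networks gives reasons for doubt. Nordenfors et al. [5] show that a stationary point can be stable within the equivariant subspace and unstable outside it. Xie and Smidt [6] find spurious minima caused by the constraint. Symmetric weights can also lose expressivity against unconstrained models of the same size [7, 8], including in attention [9, 10]. Finally, enforcing one group can silently enforce a larger one [11], which Hume et al. [12] call group-closure. To our knowledge, none of this work gives a lower bound for the IMIR at unbounded depth, or shows that training leaves it permanently.

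Our main contribution is **one task on which all three answers are negative**. We define it in Section 2. In Section 3, we identify an instance of group-closure in the IMIR and derive an asymptotically maximal loss gap, uniformly over depth, heads and weights (addressing ①). In Section 4, we prove that gradient flow leaves the manifold and, with enough heads, learns the task (addressing ②). We then apply the same obstruction to in-context and in-weights learning. In Section 5, we show that a repair needs a number of dimensions linear in the number of common tokens (addressing ③).

## 2 A Block-List Task about Familiar Tokens

### 2.1 Common and Rare Embeddings

As in [1], there are $m=2r$ **common tokens**, grouped into associated pairs $\{a_i,b_i\}$, and $R$ **rare tokens**. We assume $r\ge2$ and write $n=m+R$.

Common tokens have centered one-hot embeddings
$$e_a=\delta_a-\mathbf 1/m\ \in\ V:=\mathbf 1^\perp\subset\mathbb R^m .$$
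Assumption 4 of [1] asks for embeddings that are both orthogonal and centered, which cannot hold exactly. We center an orthonormal family, as in [1, App. C.2].

The association matrix $C$ swaps the two tokens of each pair. Let $V_\pm\subset V$ be its $\pm1$ eigenspaces, with projections $P_\pm$. Their dimensions are $r-1$ and $r$. The vectors $f_i=(e_{a_i}-e_{b_i})/\sqrt2$ form an orthonormal basis of $V_-$. Every common embedding satisfies $\|P_\pm e_a\|=s_\pm$, where $s_+^2=(r-1)/m$ and $s_-^2=r/m$.

Rare tokens are lexinvariant [13]: their embeddings are redrawn independently for each sequence. We draw them from the law $\nu$ under which $P_+x$ and $P_-x$ are independent and uniform on the spheres of radii $s_+$ and $s_-$. This law has mean $0$ and second moment $I/m$, as does a uniformly random common embedding. It therefore satisfies Assumption 3 of [1].

### 2.2 Familiar-Token Retrieval

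Fix a length $N\ge2$ with $R\ge N-1$. Place a uniformly random common token $c$ at a uniformly random position $J$, and fill the other positions with distinct random rare tokens. We use two labelings.

**Exact labels.** The target is $y=c$.

**Balanced labels.** Draw a token uniformly from the vocabulary. If it occurs in the sequence, set $y=c$. Otherwise let $y$ be the drawn token.

The **standard instance** has balanced labels, $N=m^2$ and $R=N-1$. There $y=c$ with probability greater than $1-1/m$.

Both labelings are invariant under the group $G$ of association-preserving permutations of the common tokens, as Assumption 1 of [1] requires. The sequence may be cut into blocks in any way. We only assume that the position embeddings $p_1,\dots,p_N$ are bounded and independent of the tokens, their embeddings and the label. This covers the sinusoidal embeddings with random block offsets of [1].

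## 3 What the Invariant Manifold Cannot Express

### 3.1 Transformer Architecture

The model of [1] has merged key–query matrices and fixed value maps that write isometrically into orthogonal subspaces. In orthonormal coordinates, each layer appends the outputs of its $H$ heads to the residual stream. If $x_i$ is the token embedding at position $i$, then $h_i^0=(x_i,p_i)$ and
$$o_i^{\ell,h}=\sum_{j\le i}\operatorname{softmax}_{j\le i}\!\big(\langle h_i^{\ell-1},W^{\ell,h}h_j^{\ell-1}\rangle\big)\,h_j^{\ell-1},\qquad h_i^\ell=(h_i^{\ell-1},o_i^{\ell,1},\dots,o_i^{\ell,H}).$$
The output is $z=Uh_N^L\in V$, and token $v$ receives the logit $\langle z,e_v\rangle$. The weights $\theta=(W,U)$ are trained jointly by gradient flow on
$$\mathcal L(\theta)=\mathbb E\Big[\log\sum_v e^{\langle z,e_v\rangle}-\langle z,e_y\rangle\Big].$$

### 3.2 A Larger Symmetry Group

The residual stream consists of token slots and position slots, which divide each weight matrix into blocks. Let $\bar{\mathcal S}$ be the space of weights whose token–token blocks lie in $\operatorname{span}\{I,C\}$ and whose mixed blocks vanish. The IMIR $\mathcal S$ is the subspace of $\bar{\mathcal S}$ whose position–position blocks are polynomials in the position shift. Our lower bounds hold on all of $\bar{\mathcal S}$.

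An orthogonal map $g$ of $V$ acts on every token slot, and hence on the weights by conjugation. Induction over the layers gives
$$z_{g\theta}(gx,p)=g\,z_\theta(x,p).\tag{1}$$
In particular, $\mathcal L$ is $G$-invariant. Let $K=O(V_+)\times O(V_-)$, which contains $G$.

**Lemma 1.** *The weights fixed by $G$ are exactly $\bar{\mathcal S}$, and they are all fixed by $K$.*

*Proof.* The group $G$ fixes no nonzero vector of $V$, so fixed mixed blocks vanish. It has three orbits on ordered pairs of common tokens, so its commutant on $\mathbb R^m$ is spanned by $I$, $C$ and $\mathbf 1\mathbf 1^\top$. The last matrix vanishes on $V$. Both $I$ and $C$ commute with $K$. ∎

### 3.3 Lower Bound and Separation

**Theorem 1 (Blindness to Familiarity).** *For all $L,H\ge1$ and all $\theta\in\bar{\mathcal S}$:*

1. *the token $c$ has the strictly largest logit with probability at most $1/N$;*
2. *with exact labels, $\mathcal L(\theta)\ge\log N$;*
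3. *with balanced labels, $\mathcal L(\theta)\ge\log n=\mathcal L(0)$.*

*Proof.* Let $S_j=\langle z_\theta(x,p),x_j\rangle$. By (1) and Lemma 1, the vector $S$ is unchanged when all $x_j$ are rotated by the same $g\in K$. Take $g$ Haar-distributed and independent of the data. Given $J$, the vector $gx_J$ has law $\nu$. Given also $g$ and $c$, the other vectors $gx_j$ are i.i.d. with law $\nu$. Thus $gx\sim\nu^{\otimes N}$ for every value of $J$, and so $S$ is independent of $J$. This proves (1).

With exact labels, independence and Jensen's inequality give
$$\mathcal L\ge\mathbb E\Big[\log\sum_je^{S_j}-S_J\Big]=\mathbb E\Big[\log\sum_je^{S_j}-\frac1N\sum_jS_j\Big]\ge\log N.$$

For balanced labels, let $\bar e$ be the average of all $n$ embeddings. Conditionally on the input and the embeddings, $e_y$ has mean $\bar e+\xi$, where
$$\xi=\frac1n\Big(Nx_J-\sum_jx_j\Big).\tag{2}$$
Jensen's inequality gives $\log\sum_ve^{\langle z,e_v\rangle}\ge\log n+\langle z,\bar e\rangle$. Hence
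$$\mathcal L\ge\log n-\frac1n\mathbb E\Big[NS_J-\sum_jS_j\Big]=\log n.\qquad∎$$

Small models off the manifold do solve the task. Let $\mathcal D$ be the $(r-1)$-dimensional space of matrices $\sum_id_if_if_i^\top$ with $\sum_i d_i=0$, placed in the token block of $W^{1,1}$.

**Theorem 2 (Off-Manifold Circuits).** *On the standard instance, as $m\to\infty$:*

*(a) a two-layer, single-head model in $\mathcal S\oplus\mathcal D$ has loss $O(m^{-1/4}\log m)$;*

*(b) a one-layer model with $2m$ heads has loss $\eta_m=O(m^{-1/10}\log m)$.*

*Proof sketch.* For (a), we choose a quadratic form that is positive on typical rare tokens and negative on most common tokens. Rare tokens then attend to themselves, while the common token attends elsewhere. The second layer adds up the differences between each token and what it attended to. For (b), two heads watch for each common token. The full proof is in Appendix A.2.

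Since $0\in\mathcal S$ and losses are nonnegative, no task has a gap larger than $\log n$. Theorems 1 and 2 attain $\log n-o(1)$.

## 4 Understanding the Escape

### 4.1 The Role of Initialization: Repulsion in Every Architecture

With balanced labels, the origin is a global minimum of the loss on the IMIR. Almost every nearby trajectory does strictly better.

**Theorem 3 (Repulsion).** *Consider balanced labels, any $r,N\ge2$, and any $L,H\ge1$.*

1. *The origin is a critical point. Its Hessian has least eigenvalue $-\mu<0$, and every eigenvector with negative eigenvalue is orthogonal to $\bar{\mathcal S}$.*
2. *For each weight decay $0\le\lambda<\mu$, there are $\kappa>0$ and a ball $B$ around the origin with the following property. For almost every $\theta(0)\in B$, gradient flow on $\mathcal L+\frac\lambda2\|\theta\|^2$ satisfies*
$$\mathcal L(\theta(t))\le\inf_{\bar{\mathcal S}}\mathcal L-\kappa\qquad\text{for all large }t.$$

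*Proof sketch.* The gradient at the origin depends only on the first two moments of the embeddings, which agree for common and rare tokens. The Hessian also depends on fourth moments, which differ. Almost every trajectory leaves the resulting saddle, and leaving forces a fixed decrease of the loss. The full proof is in Appendix A.3.

These trajectories have no limit point on the IMIR. If $\lambda>0$ they are bounded, so they eventually keep a positive distance from it. The mechanism is that of independent component analysis [14]: fourth moments reveal a basis that second moments hide.

### 4.2 The Role of Heads: Learning the Task

The constant $\kappa$ may be small. With many heads, training realizes essentially the full gap.

**Theorem 4 (Learning at Every Depth).** *Consider the standard instance. Let $\delta>0$, and let $\pi$ be any law with a density on first-layer key–query matrices. There are $H_0$ and $T$ such that the following holds for all $L\ge1$ and $H\ge H_0$. Draw the first-layer matrices i.i.d. from $\pi$, choose the other key–query matrices arbitrarily, and set $U=0$. With probability at least $1-\delta$, gradient flow satisfies $\mathcal L(\theta(t))\le\eta_m+\delta$ for all $t\ge T$.*

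*Proof sketch.* Random heads can approximate the circuit of Theorem 2(b). The average head barely moves in bounded time, whatever the upper layers do, and the loss is convex in $U$. This is a random-feature argument in the style of [15, 16]. The full proof is in Appendix A.4.

Each head in Theorem 4 may start arbitrarily near zero, but the total norm grows with $H$. On two tokens, an arbitrarily small total norm suffices.

**Theorem 5 (Learning from Vanishing Initialization).** *Consider exact labels with $N=2$, $R=1$ and $L=1$. Let $\delta>0$, let $r$ be large enough in terms of $\delta$, and let $\sigma>0$. Draw all weights i.i.d. from $\mathcal N(0,\sigma^2/H)$, so that $\mathbb E\|\theta(0)\|^2=O(\sigma^2)$ uniformly in $H$. For all large $H$, with probability at least $1-\delta$, gradient flow reaches loss at most $\delta$.*

Every IMIR model, of any depth, has loss at least $\log2$ on this task.

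*Proof sketch.* Individual heads stay small, so the dynamics nearly conserve the imbalance matrix known from linear networks [17]. This keeps the heads diverse, which keeps the gradient large until the loss is small. The full proof is in Appendix A.5.

### 4.3 The Role of Data: Choosing between In-Context and In-Weights Learning

Chan et al. [18] model in-context learning (ICL) and in-weights learning (IWL) as two predictors combined by a gate. A natural gate trusts memory on familiar queries and the context on unfamiliar ones. We ask when the IMIR can imitate it.

Fix a prompt containing a query $q$ and a different token $b$, such as $[q\,b]\,[u\,v]\,[q]$. All tokens other than $q$ are rare. If $q$ is a uniformly random common token, the answer is its associated partner. If $q$ is rare, the answer is $b$. Let $\mathrm{acc}_{\rm IWL}$ and $\mathrm{acc}_{\rm ICL}$ be the probabilities that the answer has the strictly largest logit in these two cases.

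**Theorem 6 (A Threshold at $2^r$ Rare Tokens).** *Let $R=\lceil\zeta^r\rceil$ for a fixed $\zeta>1$, and let $r\to\infty$.*

*(a) If $\zeta>2$, then for every such prompt, $\mathrm{acc}_{\rm IWL}+\mathrm{acc}_{\rm ICL}\le1+o(1)$, uniformly over $L$, $H$ and $\theta\in\bar{\mathcal S}$.*

*(b) If $\zeta<2$, then on the prompt $[b\,q]$ both accuracies tend to $1$ for a one-layer IMIR model.*

*(c) For every $\zeta$, on the prompt $[b\,q]$ both accuracies tend to $1$ for a one-layer unconstrained model.*

*Proof sketch.* An IMIR model cannot see which case it is in, so its output must point toward both $Ce_q$ and $e_b$. It is then about $45^\circ$ or more from one of them. About $2^r$ random embeddings are needed before one of them comes closer. An unconstrained model can point at the right answer alone. The full proof is in Appendix B.

The idealized infinite rare vocabulary of [1] lies above this threshold. There is no conflict with the bigram experiments of [1], whose training targets can always be read from the context.

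## 5 Consequences for Automated Circuit Detection

The detection algorithm of [1] begins by projecting a trained model onto the IMIR. For the models of Theorem 4, this step raises the loss from nearly zero to at least $\log n$. Adding a fixed number of coordinates cannot capture what is lost.

**Theorem 7 (Dimension of a Repair).** *Let $r\ge5$, and let $L,H$ be arbitrary.*

1. *If a subspace is preserved by $G$ and contains a model that beats a bound of Theorem 1, then its projection onto $\bar{\mathcal S}^\perp$ has dimension at least $r-1$.*
2. *Run gradient flow from a centered isotropic Gaussian, and let $\theta_\perp$ be the component of $\theta(t)$ orthogonal to $\bar{\mathcal S}$. For every $t$ and every fixed subspace $E$,*
$$\mathbb E\,\frac{\|\Pi_E\theta_\perp\|^2}{\|\theta_\perp\|^2}\le\frac{\dim E}{r-1}.$$

The first bound is exact on large standard instances, since $G$ preserves the space $\mathcal S\oplus\mathcal D$ of Theorem 2(a).

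*Proof sketch.* Every nontrivial representation of $G$ in weight space has dimension at least $r-1$, and the law of $\theta_\perp$ is $G$-invariant. The full proof is in Appendix C.

## 6 Conclusion and Future Work

The invariance theorem of [1] cannot be strengthened to attraction, or to containing a near-optimal model, under its stated assumptions. Any such statement needs a further hypothesis on the task. Our results leave three questions open.

**Other Tasks.** We do not decide attraction for associative recall or $k$-hop induction, whose answers do not depend on familiarity.

**Few Heads.** We prove escape for every architecture, but near-optimal learning only for many heads, with no explicit bound on their number. Whether gradient flow finds the circuit of Theorem 2(a) is open.

**Other Ways to Detect Familiarity.** The lower bound uses that rare embeddings share the two norms $s_\pm$ of common ones. Unnormalized Gaussian embeddings match these only up to $O(m^{-1/2})$, a difference that large weights might exploit. Coordinatewise feed-forward layers need not commute with $K$ and are also outside our bound.

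## A Details of the Theoretical Results

### A.1 Basic Estimates

**The loss.** All embeddings have norm at most $1$. The per-sample loss is therefore convex and $2$-Lipschitz in $z$, and at most $\log n+2\|z\|$. It is jointly analytic in the weights and the data, and the data lie in a compact set. Hence $\mathcal L$ is real-analytic. Along gradient flow,
$$\int_0^t\|\nabla\mathcal L\|^2\le\mathcal L(\theta(0)),\qquad\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0)).\tag{3}$$
In particular the flow exists for all time. The same holds with weight decay.

**First-layer heads.** Let $\varphi(W)$ be the output at position $N$ of a first-layer head with matrix $W$. Since the inputs are bounded, $\varphi$ and its first two derivatives in $W$ are bounded, uniformly in $W$ and in the data.

**Concentration.** For $x\sim\nu$ and a unit vector $u$, the spherical cap bound on each component gives
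$$\mathbb P(|\langle u,x\rangle|>t)\le4e^{-(r-1)t^2/8}.\tag{4}$$
Put $\tau=m^{-2/5}$. Let $\mathcal E$ be the event that $|\langle e_u,e_v\rangle|\le\tau$ for all distinct tokens $u,v$. If $n\le2m^2$, then $\mathcal E$ fails with probability $e^{-\Omega(m^{1/5})}$.

**From margins to loss.** Let $z=\gamma w$ with $\gamma=4\log n$. Let $\mathcal A$ be the event that $\langle w,e_c-e_v\rangle\ge\frac12$ for all $v\ne c$. Then
$$\mathcal L\le\frac1n+\mathbb E\big[(\log n+2\gamma\|w\|)\,\mathbf 1\{\mathcal A\text{ fails or }y\ne c\}\big].\tag{5}$$

### A.2 Proof of Theorem 2

In both parts we scale the first-layer scores by $\beta$ and bound the loss in the limit $\beta\to\infty$. Dominated convergence then gives the same order of loss at a finite $\beta$. All blocks involving positions are zero.

**(a)** Let $k=\lceil r^{3/4}\rceil$, let $Q$ be the projection onto $\operatorname{span}\{f_1,\dots,f_k\}$, and set
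$$D=\frac{2r}kQ-P_-.$$
The first head has token block $\beta D$. It lies in $\mathcal S\oplus\mathcal D$, because $P_-=(I-C)/2$ and $D-P_-$ has trace zero. Write $o_j$ for the token part of its output at position $j$. The second head attends uniformly. Readout blocks $\pm\gamma NI$ on its output give $z=\gamma w$ with
$$w=\sum_j(x_j-o_j),\qquad\|w\|\le2N.$$

For a uniform unit vector in $\mathbb R^r$, the squared norm of its projection onto $k$ coordinates is at least $3k/(4r)$, except with probability $e^{-\Omega(k)}$ [19, Lemma 2.2]. Outside that exception, a rare $x_j$ satisfies $x_j^\top Dx_j\ge\frac34-\frac12=\frac14$.

Of any two positions, at least one holds a rare token. Since $\|D\|_{\rm op}\le2r^{1/4}$, (4) gives $|x_i^\top Dx_j|\le\frac18$ for $i\ne j$, except with probability $e^{-\Omega(\sqrt r)}$.

Let $\mathcal E'$ be the event that $\mathcal E$ and all these bounds hold. Its complement contributes a superpolynomially small amount to (5). On $\mathcal E'$, every rare position attends only to itself. Hence $w=e_c-o_J$ and $\|w\|\le2$.

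Suppose also that $J>1$ and that $c$ lies outside the first $k$ pairs. This fails with probability at most $1/N+k/r$. Then $e_c^\top De_c=-\frac12$, so $o_J$ is a convex combination of earlier rare embeddings. Thus $\langle w,e_c\rangle\ge1-1/m-\tau$, while $\langle w,e_v\rangle\le2\tau$ for $v\ne c$. So $\mathcal A$ holds for large $m$. Since $\mathbb P(y\ne c)<1/m$, (5) gives $\mathcal L=O(m^{-1/4}\log m)$.

**(b)** Write $q=x_N$. For each common token $a$ and each sign $s$, take a head whose score from position $N$ to position $j$ is $\beta$ times
$$s\langle f_1,q\rangle\langle e_a,x_j\rangle+m^{-3/4}\langle q,x_j\rangle.$$
Let $o_{a,s}$ be its token output, and read out
$$w=q+\sum_{a,s}(o_{a,s}-q),\qquad\|w\|\le4m+1.$$
The event that $\mathcal E$ fails or $J=N$ has probability $O(m^{-2})$, so it contributes $O(m^{-1}\log m)$ to (5).

Otherwise $|\langle f_1,q\rangle|\le\sqrt2\tau$. Before scaling by $\beta$, position $N$ has score $(1+o(1))m^{-3/4}$, and every other position not holding $a$ has score $O(m^{-4/5})$. So all heads with $a\ne c$ return $q$, and $\|w\|\le3$.

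The variable $\langle f_1,q\rangle$ has density $O(\sqrt m)$. It therefore exceeds $m^{-3/5}$ in absolute value, except with probability $O(m^{-1/10})$. In that case one of the heads $(c,\pm)$ returns $e_c$ and the other returns $q$. Then $w=e_c$ and $\mathcal A$ holds. Now (5) gives the claim. ∎

### A.3 Proof of Theorem 3

**The origin is critical.** When $U=0$ the loss equals $\log n$ for all $W$, so $\nabla_W\mathcal L(0)=0$. By (2), $\nabla_U\mathcal L(0)=-\mathbb E[\xi\,(h_N^L)^\top]$. At $W=0$, every slot of $h_N^L$ is a fixed linear combination of the $x_i$ or of the $p_i$. Given $J$, the $x_i$ are independent, with mean zero and second moment $I/m$. Hence $\mathbb E[\xi x_i^\top]=0$ and $\mathbb E[\xi p_i^\top]=0$.

**The origin is a strict saddle.** Let $D=f_1f_2^\top+f_2f_1^\top$. Give head $(1,1)$ the token block $tD$, read its token output with $sD$, and set all other weights to zero. The $t$-derivative of this head's token output at $t=0$ is $\Sigma Dx_N$, where
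$$\Sigma=\frac1N\sum_ix_ix_i^\top-\frac1{N^2}\sum_{i,k}x_ix_k^\top.$$
With $F_j=x_j^\top D\Sigma Dx_N$, equation (2) gives
$$\partial_s\partial_t\mathcal L(0)=-\frac1n\sum_j\big(\mathbb E[F_j\mid J=j]-\mathbb E[F_j]\big).$$

Expand $F_j$ into terms $(x_j^\top Dx_i)(x_k^\top Dx_N)$ and condition on $J$. A term has mean zero if one of its four indices occurs only once. If the indices form two distinct pairs, its mean involves only second moments and does not depend on $J$. The only remaining term has $i=j=k=N$, with coefficient $(N-1)/N^2$. Every common token satisfies $e_a^\top De_a=0$, so
$$\partial_s\partial_t\mathcal L(0)=\frac{(N-1)^2}{nN^3}\,\mathbb E_{x\sim\nu}\big[(x^\top Dx)^2\big]>0.$$
Since $\partial_t^2\mathcal L(0)=0$, the Hessian in $(s,t)$ has negative determinant. Thus $\mu>0$.

The full Hessian commutes with $G$, so by Lemma 1 it preserves $\bar{\mathcal S}$ and $\bar{\mathcal S}^\perp$. By Theorem 1 it is positive semidefinite on $\bar{\mathcal S}$. This proves part 1.

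**Almost every trajectory leaves.** We use the standard cone argument for saddles. Let $F=\mathcal L+\frac\lambda2\|\theta\|^2-\log n$ and $A=-\nabla^2F(0)$. The top eigenvalue of $A$ is $a=\mu-\lambda>0$. Let $P$ project onto its eigenspace, and let $a'\in[0,a)$ bound the other eigenvalues from above. Put $\epsilon=(a-a')/2$. Choose a closed ball $B_1$ of radius $\rho$ around $0$ on which $\|\nabla^2F+A\|_{\rm op}\le\epsilon$.

Suppose two trajectories remain in $B_1$ forever. Their difference satisfies $\dot\Delta=A(t)\Delta$ with $\|A(t)-A\|_{\rm op}\le\epsilon$. For $u=\|P\Delta\|^2$ and $v=\|\Delta\|^2-u$,
$$\tfrac12(\dot u-\dot v)\ge au-a'v-\epsilon(u+v)=\tfrac{a+a'}2(u-v).$$
If $u>v$ initially, then $\Delta$ is unbounded, which is impossible. So each line parallel to a fixed top eigenvector contains at most one point whose trajectory stays in $B_1$. These points form a closed set, which is null by Fubini's theorem.

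**Leaving lowers the loss.** Since $F$ is analytic and $F(0)=0$, the Łojasiewicz gradient inequality [20] gives $c_0>0$ and $\alpha\in(0,1)$ with $\|\nabla F\|\ge c_0|F|^\alpha$ near $0$. Shrink $B_1$ so that this holds on it, and let
$$\chi(f)=\frac{\operatorname{sign}(f)|f|^{1-\alpha}}{c_0(1-\alpha)}.$$
Along a nonconstant trajectory, $F$ strictly decreases and vanishes at most once. At all other times spent in $B_1$, we have $\|\dot\theta\|\le-\frac{d}{dt}\chi(F)$.

Choose $B$ of radius at most $\rho/2$ on which $\chi(F)\le\rho/4$. A trajectory from $B$ travels at least $\rho/2$ before it exits $B_1$, so $\chi(F)\le-\rho/4$ at its exit. Define $\kappa$ by $\chi(\kappa)=\rho/4$. From the exit onward, $\mathcal L-\log n\le F\le-\kappa$. Theorem 1 gives $\inf_{\bar{\mathcal S}}\mathcal L=\log n$, which proves part 2. ∎

### A.4 Proof of Theorem 4

**Approximation.** In the space of square-integrable $V$-valued functions of the input, let $\mathcal F$ be the closure of the functions $\int A(W)\varphi(W)\,d\pi(W)$, where $A$ is bounded, measurable and matrix-valued.

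If $f\perp\mathcal F$, then $\mathbb E[f\varphi(W)^\top]=0$ for $\pi$-almost every $W$. This expression is analytic in $W$ and $\pi$ has a density, so it vanishes for every $W$. Hence $\mathcal F$ contains every linear readout of every first-layer head. By Theorem 2(b) and the Lipschitz bound, there are a matrix $B_0$ and a bounded $A$ such that
$$z^\circ=B_0h_N^0+\int A(W)\varphi(W)\,d\pi(W)$$
has loss at most $\eta_m+\delta/4$.

**A good readout persists.** Write $W_h=W^{1,h}$. Let $U^*$ read $h_N^0$ with $B_0$, read the output of head $(1,h)$ with $A(W_h(0))/H$, and ignore all other slots. Then $\|U^*\|^2\le M$ for a constant $M$ independent of $H$ and $L$. Fix $T=2M/\delta$.

The output of $(W(t),U^*)$ depends only on the first layer. At $t=0$, its expected squared $L^2$ distance from $z^\circ$ is $O(1/H)$, by independence of the heads. For $t\le T$, (3) gives
$$\frac1H\sum_h\|W_h(t)-W_h(0)\|\le\sqrt{\frac{T\log n}H}.$$
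Since $\varphi$ is Lipschitz, this output changes by $O(H^{-1/2})$ on $[0,T]$. No constant here depends on $L$. So for $H\ge H_0$, with probability at least $1-\delta$,
$$\mathcal L(W(t),U^*)\le\eta_m+\delta/2\qquad\text{for all }t\le T.$$

**Descent.** Convexity in $U$ gives
$$\frac d{dt}\,\tfrac12\|U-U^*\|^2\le\mathcal L(W(t),U^*)-\mathcal L(\theta(t)).$$
Integrate over $[0,T]$ and use that the loss is nonincreasing. This yields $\mathcal L(\theta(T))\le\eta_m+\delta/2+M/(2T)<\eta_m+\delta$. ∎

### A.5 Proof of Theorem 5

We first describe a familiarity detector that appears at first order in the attention weights. For $N=2$, write $q=x_2$ and $d=x_2-x_1$, and let
$$\psi=\sum_{a\text{ common}}\langle e_a,q\rangle\langle e_a,d\rangle^2e_a.$$

**Lemma 2.** *The vector $\psi$ is a linear readout of the first derivatives of $\varphi$ at $0$. It can be approximated uniformly by a one-layer model with $m+1$ heads. It always satisfies $\|\psi\|\le4\|q\|_\infty$. If $q=e_c$ and $\|x_1\|_\infty\le\tau$, then $\psi=e_c+O(\tau)$.*

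*Proof.* A head with token block $t\,e_ae_a^\top$ has token output
$$\tfrac12(x_1+x_2)+\tfrac t4\langle e_a,q\rangle\langle e_a,d\rangle\,d+O(t^2).$$
Apply $4e_ae_a^\top$ to its derivative and sum over $a$ to obtain $\psi$. Difference quotients against one uniform head give the approximation.

For $u\in V$ we have $\langle e_a,u\rangle=u_a$. Both estimates follow from $\sum_ad_a^2\le4$. In the second, $q_cd_c^2=1+O(\tau)$ and $|q_a|=1/m$ for $a\ne c$. ∎

**The target.** Let $z^*=\gamma w$ with $w=x_1+2\psi$, so that $\|w\|\le9$. On $\mathcal E$, we have $w=e_c+O(\tau)$ if $J=1$, and $w=x_1+2e_c+O(\tau)$ if $J=2$. In both cases $\mathcal A$ holds for large $r$. By (5), we may fix $r$ so that $z^*$ has loss at most $\delta/4$.

Regard the key–query matrix of head $h$ as a vector $w_h\in\mathbb R^p$. Let $u_h$ be its readout block, and let $u_0$ be the readout of $h_N^0$. By Lemma 2, there are fixed matrices with
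$$z^*=B_0h_N^0+B_1\varphi(0)+\sum_{k=1}^pZ_k\,\partial_k\varphi(0).$$

**Initialization.** The model's output satisfies $\|z\|=O(\|u_0\|+\|\sum_{h\ge1}u_h\|+\|\theta\|^2)$. At initialization, this quantity has bounded expectation uniformly in $H$. So there is an $M$, independent of $H$, such that $\|\theta(0)\|\le M$ and $\mathcal L(\theta(0))\le M$ with probability at least $1-\delta/2$. On this event, (3) gives
$$\|\theta(t)\|\le M+\sqrt{Mt}.\tag{6}$$

Let $X$ and $Y$ be the matrices whose $H$ columns are the $w_h$ and the vectorized $u_h$, each centered over the heads. As $H\to\infty$, at time $0$ and in probability,
$$XX^\top\to\sigma^2I,\qquad YX^\top\to0,\qquad\max_h\|(w_h,u_h)\|\to0.$$
Fix a time $T$, to be chosen independently of $H$. Below, $o(1)$ is uniform on $[0,T]$ as $H\to\infty$, outside an event of vanishing probability.

**All heads stay small.** Let $g_t(w)$ be the vectorization of $\mathbb E[R_t\varphi(w)^\top]$, where $R_t$ is the current gradient of the per-sample loss in $z$. Since $\|R_t\|\le2$, the map $g_t$ and its first two derivatives are bounded independently of $t$ and $H$. Every head obeys the same equations,
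$$\dot u_h=-g_t(w_h),\qquad\dot w_h=-g_t'(w_h)^\top u_h.$$
By (6), the heads stay in a bounded set on which this vector field is uniformly Lipschitz. Grönwall's inequality shows that their pairwise distances remain $o(1)$. By (6) again, at each time some head has norm $O(H^{-1/2})$. Hence $\max_h\|(w_h,u_h)\|=o(1)$.

**The heads stay diverse.** Let $G_t=g_t'(0)$. Expand the equations at $w=0$ and center over the heads. The remainders have Frobenius norm $O(\|\theta\|\max_h\|w_h\|)=o(1)$, so
$$\dot X=-G_t^\top Y+o(1),\qquad\dot Y=-G_tX+o(1).$$
Consequently $X^\top X-Y^\top Y$ changes by $o(1)$ on $[0,T]$. For every unit vector $v$ in the $p$-dimensional row space of $X(0)$,
$$\|X(t)v\|^2\ge\|X(0)v\|^2-\|Y(0)v\|^2-o(1)=\sigma^2-o(1).$$
Thus all $p$ singular values of $X(t)$ are at least $\sigma/2$.

**A good readout always exists.** Let $\alpha_k\in\mathbb R^H$ be the minimum-norm solution of $X(t)\alpha_k=\delta_k$, where $\delta_k$ is the $k$-th basis vector of $\mathbb R^p$. Then $\|\alpha_k\|\le2/\sigma$. Since $\alpha_k$ lies in the row space of $X(t)$, we have $\sum_h\alpha_{kh}=0$, and hence $\sum_h\alpha_{kh}w_h=\delta_k$. Taylor expansion gives
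$$\sum_h\alpha_{kh}\varphi(w_h)=\partial_k\varphi(0)+O\Big(\sum_h|\alpha_{kh}|\,\|w_h\|^2\Big)=\partial_k\varphi(0)+o(1).$$
The readout $u_0^*=B_0$, $u_h^*=B_1/H+\sum_k\alpha_{kh}Z_k$ therefore outputs $z^*+o(1)$. Its norm is at most a constant $M'$ independent of $t$, $T$ and $H$.

**Descent.** Suppose $\mathcal L(\theta(T))>\delta$. Convexity in $U$ and (6) give, for all $t\le T$,
$$\delta/2\le\|\nabla\mathcal L(\theta(t))\|\,\big(M'+M+\sqrt{Mt}\big).$$
By (3),
$$M\ge\frac{\delta^2}4\int_0^T\frac{dt}{(M'+M+\sqrt{Mt})^2}.$$
The integral diverges as $T\to\infty$. Choosing first $T$ and then $H$ large enough gives a contradiction. ∎

## B In-Context and In-Weights Learning: Proof of Theorem 6

**Angles.** Fix $z\in V$ and let $x\sim\nu$. Let $\omega_\pm$ be the cosine between $P_\pm x$ and $P_\pm z$, using any fixed direction if $P_\pm z=0$. These two variables are independent. Their densities are proportional to $(1-\omega^2)^{(\dim V_\pm-3)/2}$, with normalizing constants of order $\sqrt r$. For fixed $t\in(0,1)$,
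$$\mathbb P(\omega_+\ge t,\ \omega_-\ge t)=(1-t^2)^{r+o(r)},\qquad\mathbb P(\omega_++\omega_-\ge2t)\le(1-t^2)^{r+o(r)}.\tag{7}$$
The second bound uses the concavity of $\log(1-\omega^2)$.

**(a)** Let $N$ be the length of the prompt, and fix $R-N$ rare tokens absent from it. In the case of a common query, rotate $e_q$ and all rare embeddings by a Haar element of $K$. This preserves $\langle z,Ce_q\rangle$, which is the logit of the partner, and it preserves all rare logits. As in Theorem 1, the rotated embeddings are i.i.d. with law $\nu$, just as for a rare query.

The two accuracies are therefore bounded by the probabilities of two events on one probability space. The event $E_1$ is that $\langle z,Ce_q\rangle$ exceeds the logits of all the absent tokens, and $E_2$ is that $\langle z,e_b\rangle$ does. It suffices to show that $\mathbb P(E_1\cap E_2)\to0$ uniformly.

Let $w=(Ce_q+e_b)/2$. On $E_1\cap E_2$, the value $\langle z,w\rangle$ exceeds every absent logit. Since $\zeta>2$, we can choose $t>1/\sqrt2$ with $\zeta(1-t^2)>1$. With probability tending to $1$, we have $\|P_\pm w\|\le ts_\pm$. In that case, any absent token $v$ with $\omega_\pm\ge t$ satisfies
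$$\langle z,e_v\rangle\ge t\sum_\pm s_\pm\|P_\pm z\|\ge\langle z,w\rangle.$$
The absent embeddings are independent of $(z,w)$. By (7),
$$\mathbb P(E_1\cap E_2)\le o(1)+\exp\!\big(-(R-N)(1-t^2)^{r+o(r)}\big)\to0.$$
This bound does not depend on the model.

**(b)** Since $\zeta<2$, we can choose $t<1/\sqrt2$ with $\zeta(1-t^2)<1$. Then choose $\epsilon>0$ such that $\Lambda=\sqrt{1+(1+\epsilon)^2}$ satisfies $t\Lambda<1$. A uniform head outputs $(e_b+e_q)/2$, so an IMIR readout produces
$$z=e_b+(1+\epsilon)Ce_q.$$

The following statements hold with probability tending to $1$. By (4), the token $b$ has logit $1+o(1)$, and the partner of a common query has logit $1+\epsilon+o(1)$. The query and all other common tokens have logit $o(1)$. Moreover $s_\pm\|P_\pm z\|=\Lambda/2+o(1)$. By (7) and a union bound, all absent rare tokens have logit at most $t\Lambda+o(1)$. The correct answer thus wins in both cases.

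**(c)** By Lemma 2, a one-layer model can output $z=e_b+m^{1/5}C\psi$ up to an error of norm $o(1)$. With probability tending to $1$, the rare embeddings in the prompt have sup-norm at most $\tau$. Then $z=e_b+o(1)$ for a rare query, and $m^{-1/5}z=Ce_q+o(1)$ for a common query.

After this positive rescaling, the correct answer has logit $1+o(1)$. All other common tokens and prompt tokens have logit $o(1)$. Choose $t<1$ with $\zeta(1-t^2)<1$. By (7) and a union bound, all absent rare tokens have logit at most $t+o(1)$, with probability tending to $1$. ∎

## C Enlarging the Manifold: Proof of Theorem 7

We first show that every $G$-stable subspace $Y$ of weight space with $\dim Y<r-1$ lies in $\bar{\mathcal S}$.

As a representation of $G$, weight space is a sum of copies of the trivial representation, of $V$ and of $V\otimes V$. Each of these embeds in $\mathbb R^m\otimes\mathbb R^m$. The $r$ swaps within pairs are commuting involutions. Index their joint eigenspaces by the set $T$ of swaps that act as $-1$. In $\mathbb R^m\otimes\mathbb R^m$, only sets with $|T|\le2$ occur.

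Permuting the pairs permutes the joint eigenspaces of $Y$. If a nonempty $T$ occurred in $Y$, we would have $\dim Y\ge\binom r{|T|}\ge r$. So the swaps act trivially, and $Y$ is a representation of the symmetric group $S_r$.

For $r\ge5$, the only irreducible representations of $S_r$ of dimension below $r-1$ are the trivial and sign representations [21, Exercise 4.14]. The sign representation does not occur in $\mathbb R^m\otimes\mathbb R^m$, because each basis vector $\delta_a\otimes\delta_b$ is fixed by a transposition of two pairs containing neither $a$ nor $b$. Hence $G$ fixes $Y$ pointwise, and $Y\subset\bar{\mathcal S}$ by Lemma 1.

**Part 1.** The projection onto $\bar{\mathcal S}^\perp$ is $G$-stable, and it is nonzero by Theorem 1. Its dimension is therefore at least $r-1$.

**Part 2.** The gradient field commutes with $G$, so it is tangent to $\bar{\mathcal S}$. By uniqueness of solutions, a trajectory that starts outside $\bar{\mathcal S}$ never enters it. Thus $\theta_\perp\ne0$ almost surely, and its law is $G$-invariant. The matrix
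$$\Gamma=\mathbb E\big[\theta_\perp\theta_\perp^\top/\|\theta_\perp\|^2\big]$$
is positive semidefinite, has trace $1$, commutes with $G$ and vanishes on $\bar{\mathcal S}$. Its top eigenspace is a nonzero $G$-stable subspace of $\bar{\mathcal S}^\perp$, so it has dimension at least $r-1$. Hence $\|\Gamma\|_{\rm op}\le1/(r-1)$, and $\operatorname{tr}(\Pi_E\Gamma)\le\dim E/(r-1)$. ∎
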